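# Large-Scale Bandit Problems Without KWIK Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multi-armed bandit (MAB) problems with large state and action spaces and adversarial states reduce efficiently to two simpler tasks: ordinary online regression, and the same bandit problem with a fixed state and Gaussian payoff noise. Both are used as black boxes. Suppose the fixed-state algorithm has regret $Cn^\alpha$ in $n$ steps, and the total squared regression error is at most a known $E\ge1$. Then the reduction has regret $O(CT^\alpha E^{1-\alpha})$ for $1/2<\alpha<1$, and $O(C\sqrt{TE\log T})$ for $\alpha=1/2$. The underlying bound is optimal up to a constant factor among reductions judged by the prediction error actually incurred. In particular, "Knows What It Knows" (KWIK) learning is unnecessary once the fixed-state procedure tolerates noise. Given a simulator with small Hellinger error, the reduction extends to general feedback, including episodic reinforcement learning, and also transfers small-loss guarantees.

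## 1. Introduction

In a large-scale MAB problem, each round brings a new state, such as a search query, and the learner must choose among far more actions than it could ever try. Two kinds of structure make this possible. Structure across states lets a supervised learner generalize. Structure across actions lets a bandit algorithm explore efficiently when the state is fixed. The basic question is whether algorithms for these two tasks can always be combined.

Abernethy et al. (2013) showed that they can if the supervised learner is a KWIK learner (Li et al., 2011), which must announce every input on which it might be inaccurate. Few classes admit such a learner. They also gave a cryptographic construction indicating that ordinary no-regret learning cannot take its place.

Our main contribution is a general reduction that needs only ordinary online regression. On each round it runs a given fixed-state bandit algorithm on the *predicted* payoffs, with artificial noise. It then plays either a random action from these simulations or the best-looking one. It needs no description of the payoff class, and the predictions need not belong to that class.

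The reduction preserves every regret exponent $\alpha\in[1/2,1)$. The confidence term $\ln(1/\delta)$ in the fixed-state bound is replaced by the regression error $E$. We prove a matching lower bound, under which even the extra $\sqrt{\log T}$ at $\alpha=1/2$ is necessary. We also prove a converse. When the fixed-state class has an efficient parametric regression algorithm, efficient reductions with high-probability guarantees and efficient high-confidence fixed-state algorithms can each be built from the other. A further consequence is that the separation of Abernethy et al. depends on exponentially precise feedback. It cannot hold for efficient approximate optimizers of the kind their reduction uses.

We then allow an action to return an arbitrary observation, such as a trajectory. The same reduction applies with a learned simulator in place of the regression function.

Earlier efficient reductions to online regression were designed for one action structure at a time. They cover finite action sets (Abe & Long, 1999; Foster & Rakhlin, 2020), linear payoffs (Zhu et al., 2022), smoothed benchmarks (Zhu & Mineiro, 2022) and tabular MDPs (Levy et al., 2023). Small-loss versions are known for some structures (Foster & Krishnamurthy, 2021; Yin et al., 2026). For i.i.d. states, Hanna et al. (2023) reduce linear contextual bandits to linear bandits, and Qin & Zhang (2026) reduce to offline regression and a design problem.

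The closest general result is that of Foster et al. (2021). Their algorithm solves, on each round, the minimax problem that defines the *decision-estimation coefficient*. They leave its efficient solution open even for concave payoffs. We show that any efficient noise-tolerant fixed-state algorithm yields an efficient sampler for this problem, with a value determined by that algorithm's regret.

Simulating a fixed-state procedure on a learner's predictions is the idea of Abernethy et al. Running an algorithm in a reference model and changing measure is the method behind the lower bounds of Foster et al. (2021; 2023). The latter paper also compares versions of the coefficient across scales. Our truncation and weighting of the simulated runs turn that method into an algorithm with a sharp bound.

## 2. Large-Scale Multi-Armed Bandits

**The Setting.** On round $t$, Nature uses the past to choose a state $x^t$, a mean payoff function $g^t:\mathcal A\to[0,1]$ and a benchmark $v^t\in[0,1]$. The learner sees only $x^t$. It chooses $a^t\in\mathcal A$ and receives a payoff with mean $g^t(a^t)$.

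The parametric model of Abernethy et al. is the case $g^t=f_\theta(x^t,\cdot)$ and $v^t=\sup_a g^t(a)$, for an unknown $f_\theta\in\mathcal F_\Theta$. We call $\sup_a g^t(a)$ the *standard benchmark*. Smaller benchmarks express approximation ratios, which are needed when exact maximization is intractable.

**Definition 1.** *The **regret** after $T$ rounds is $R(T)=\mathbb E\sum_{t\le T}\big(v^t-g^t(a^t)\big)$.*

**Example: Linear Actions.** Let $\mathcal A\subset\mathbb R^d$ be finite and let $f_\theta(x,a)=\langle\tau_\theta(x),a\rangle$. A linear $\tau_\theta$ gives the pairwise interaction model of Abernethy et al. We allow $\tau_\theta$ to be arbitrary. The right rate is already known here (Zhu et al., 2022), so this example will serve as a check on the general reduction.

## 3. Assumptions: Online Regression and Fixed-State Bandits

We use one assumption about learning across states and one about acting within a state.

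### 3.1. Online Regression

After $x^t$ is revealed, a *predictor* supplies a function $\hat g^t:\mathcal A\to[0,1]$, which we may evaluate at any action. It then receives $a^t$ and the payoff.

**Definition 2.** *The **error** of the predictor is $\mathrm{err}(T)=\mathbb E\sum_{t\le T}\big(\hat g^t(a^t)-g^t(a^t)\big)^2$.*

Only the actions played are scored, and the predictor need not know where it is wrong. For bounded payoffs, standard algorithms give error $O(\log|\mathcal F_\Theta|)$ for finite classes and $O(d^2\log T)$ for bounded pairwise interactions (Vovk, 2001; Foster & Rakhlin, 2020).

### 3.2. Fixed-State Bandit Algorithms

A *fixed-state algorithm* with horizon $n$ chooses actions $a_1,\dots,a_n$ adaptively. When it is run on $g$, it observes $g(a_i)$ plus independent $N(0,1)$ noise. This noise will occur only inside our simulations, so the real payoffs may have any noise, or none. We clock each algorithm so that it returns some action on time whatever it observes.

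**Definition 3.** *A fixed-state algorithm comes with an accuracy $\epsilon$, a horizon $n\ge1/\epsilon$ and a confidence $\kappa\ge3$. It **succeeds** on $(g,v)$ if, when run on $g$, with probability at least $1-e^{-\kappa}$,*
$$\sum_{i\le m}\big(v-g(a_i)\big)\le\epsilon n\qquad\text{for all }m\le n.\tag{1}$$
*Its **width** is $\max\{1,\;n\epsilon^2/\kappa\}$.*

The width plays the role of a number of arms. For the standard benchmark, only $m=n$ matters in (1). In that case, expected regret at most $\epsilon n/21$ implies success with $\kappa=3$, by Markov's inequality.

**Definition 4.** *A **portfolio** of depth $J$ is a finite list of fixed-state algorithms with accuracies in $\{2^{-1},\dots,2^{-J}\}$. Its **width** is the sum of their widths. It **covers** $(g,v)$ if, for every $j\le J$, some member of accuracy $2^{-j}$ succeeds on $(g,v)$.*

Usually a portfolio is one algorithm tuned to $J$ horizons. It may also contain unrelated algorithms, and we need not know which of them succeed. It may depend on the state.

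**Example Revisited: Linear Actions.** With probability $1-\delta$, phased elimination has regret $O(\sqrt{nd\ln(|\mathcal A|\ln(n)/\delta)})$ (Lattimore & Szepesvári, 2020, Theorem 22.1). At constant confidence its width is about $d\ln|\mathcal A|$. At confidence $\kappa=3+d+\ln(|\mathcal A|/\epsilon)$ its width is only $O(d)$. This is why we let $\kappa$ vary.

## 4. A Reduction of MAB to Online Regression

The idea is as follows. We run the fixed-state algorithms on the predictions, and let $\hat a$ be the best-looking action they find. Suppose that the benchmark is well above the predicted payoff of $\hat a$. Then every run appears to have large regret. A successful algorithm would rarely have large regret on the true payoffs, so many runs must have visited actions where the predictions are wrong. Playing those actions occasionally charges our regret to the predictor.

This exploration might itself be expensive. We therefore cut each run as soon as its predicted loss against $\hat a$ reaches twice its regret allowance. The retained prefix is cheap, and it already appears to have too much regret.

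**Algorithm 1** SimBandit (one round)

*Input:* a prediction $\hat g$, and a portfolio of depth $J$ and width $K$ whose members $A_\ell$ have parameters $(\epsilon_\ell,n_\ell,\kappa_\ell)$ and widths $K_\ell$. Put $\epsilon=2^{-J}$ and $N=\lceil8\ln(J/\epsilon)\rceil$.

1. Run each $A_\ell$ on $\hat g$, independently, $N$ times.
2. Among all actions in these runs, let $\hat a$ maximize $\hat g$. Put $\Delta(a)=\hat g(\hat a)-\hat g(a)$.
3. Cut each run of $A_\ell$ just after the first step $m$ with $\sum_{i\le m}\Delta(a_i)\ge2\epsilon_\ell n_\ell$. If there is no such step, retain the whole run.
4. Give the action of each retained step of each run of $A_\ell$ probability
$$w_\ell=\frac{\epsilon K_\ell}{KN\epsilon_\ell n_\ell},$$
adding over repetitions. Give the remaining probability to $\hat a$.
5. Play an action drawn from the resulting distribution $p$.

Step 4 is valid, because the retained steps receive total probability at most $\sum_\ell(\epsilon/\epsilon_\ell)(K_\ell/K)\le1$.

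**Theorem 1.** *For every $\hat g:\mathcal A\to[0,1]$ and every $(g,v)$ covered by the portfolio, the action $a$ played by Algorithm 1 satisfies*
$$\mathbb E\big[v-g(a)\big]\le7\epsilon+\frac{33K}{\epsilon}\,\mathbb E\big[(\hat g(a)-g(a))^2\big].\tag{2}$$
*Hence, if on every round a portfolio of depth $J$ and width at most $K$ covers $(g^t,v^t)$, then*
$$R(T)\le7\epsilon T+\frac{33K}{\epsilon}\,\mathrm{err}(T).$$
*Each round uses $N\sum_\ell n_\ell$ simulated steps and at most that many evaluations of the predictor.*

Inequality (2) says that the law of $a$ achieves value at most $7\epsilon$ in the minimax problem of Foster et al. (2021), at scale $33K/\epsilon$.

Write $D(a)=(\hat g(a)-g(a))^2$ and
$$b_\ell=\frac{\epsilon_\ell^2n_\ell}{2K_\ell}=\tfrac12\min\{\epsilon_\ell^2n_\ell,\ \kappa_\ell\}.$$
Call an uncut run of $A_\ell$ *misleading* if for some $m\le n_\ell$,
$$\sum_{i\le m}D(a_i)\le b_\ell\qquad\text{and}\qquad\sum_{i\le m}\big(v-g(a_i)\big)>\epsilon_\ell n_\ell.\tag{3}$$
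This event does not depend on $\hat a$ or on the other runs.

**Lemma 1.** *If $A_\ell$ succeeds on $(g,v)$, then a run of $A_\ell$ on $\hat g$ is misleading with probability at most $1/2$.*

*Proof.* Let $P$ be the law of a run on $g$. Let $Q$ be the law of a hybrid run, in which step $m$ is answered using $\hat g$ if $\sum_{i\le m}D(a_i)\le b_\ell$, and using $g$ otherwise.

Any prefix satisfying (3) is generated entirely from answers that use $\hat g$. So the probability $q$ that we want equals $Q(\text{misleading})$. Success gives $P(\text{misleading})\le e^{-\kappa_\ell}$.

A step answered using $\hat g$ contributes $D(a_i)/2$ to the relative entropy, and other steps contribute nothing. The chain rule gives $\mathrm{KL}(Q\|P)\le b_\ell/2\le\kappa_\ell/4$. Data processing gives $\mathrm{KL}(Q\|P)\ge q\kappa_\ell-\ln2$. Therefore $q\le1/4+(\ln2)/3<1/2$. □

*Proof of Theorem 1.* For each of the $J$ accuracies, select a member of the portfolio that succeeds on $(g,v)$. Let $G$ be the event that every selected member has at least $N/4$ runs that are not misleading. By Lemma 1 and Hoeffding's inequality,
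$$\Pr(G^c)\le Je^{-N/8}\le\epsilon.$$

Fix an outcome of the simulations in $G$, and put $u=v-\hat g(\hat a)$. Then
$$v-\mathbb E_p\,g=u+\mathbb E_p\Delta+\mathbb E_p(\hat g-g).\tag{4}$$
We bound the three terms, starting with the last.

*The prediction error.* Since $y\le\epsilon/4+y^2/\epsilon$ for all $y$, we have $\mathbb E_p(\hat g-g)\le\epsilon/4+\mathbb E_pD/\epsilon$.

*The cost of exploration.* The gaps $\Delta$ along a retained prefix of $A_\ell$ sum to at most $2\epsilon_\ell n_\ell+1\le3\epsilon_\ell n_\ell$. Hence
$$\mathbb E_p\Delta\le\sum_\ell Nw_\ell\cdot3\epsilon_\ell n_\ell=3\epsilon.$$

*The missed payoff.* Suppose $u\ge2\epsilon$. Since $u\le1$, some selected member has $2\epsilon_\ell\le u<4\epsilon_\ell$. Consider any of its runs, and let $m$ be the retained length. Then
$$\sum_{i\le m}\big(v-\hat g(a_i)\big)=mu+\sum_{i\le m}\Delta(a_i)\ge2\epsilon_\ell n_\ell.\tag{5}$$
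Indeed, both terms are nonnegative. The second is at least $2\epsilon_\ell n_\ell$ if the run was cut, and the first is at least that large if it was not.

If $\sum_{i\le m}D(a_i)\le b_\ell$, then Cauchy–Schwarz gives
$$\sum_{i\le m}|\hat g(a_i)-g(a_i)|\le\sqrt{n_\ell b_\ell}<\epsilon_\ell n_\ell.$$
Together with (5), this makes the run misleading. So on $G$, at least $N/4$ retained prefixes have $\sum_iD(a_i)>b_\ell$, and
$$\mathbb E_pD\ge\frac N4\,w_\ell b_\ell=\frac{\epsilon\,\epsilon_\ell}{8K}>\frac{\epsilon u}{32K}.$$
Including the case $u<2\epsilon$, we obtain $u\le2\epsilon+(32K/\epsilon)\,\mathbb E_pD$.

Substituting the three bounds in (4) and using $K\ge1$ gives $v-\mathbb E_pg\le6\epsilon+(33K/\epsilon)\mathbb E_pD$ on $G$. Outside $G$, the left side is at most 1. Taking expectations proves (2). Applying (2) conditionally on each round and summing proves the regret bound. □

The theorem turns fixed-state rates into large-scale rates.

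**Corollary 1.** *Let $\alpha\in[1/2,1)$, $C\ge1$, $\kappa\ge3$ and $T\ge3$. Suppose that for each state and each $n\le2\kappa T$ we have a fixed-state algorithm that, on the true $(g,v)$, keeps all the sums in (1) at most $Cn^\alpha\kappa^{1-\alpha}$ with probability $1-e^{-\kappa}$. Suppose also that $\mathrm{err}(T)\le E$ for a known $E\ge1$. Then Algorithm 1 achieves*
$$R(T)=\begin{cases}O\big(CT^\alpha E^{1-\alpha}\big),&\alpha>1/2,\\[2pt] O\big(C\sqrt{TE\ln T}\big),&\alpha=1/2,\end{cases}$$
*with $\tilde O(\kappa T/E)$ simulated steps per round. The constants depend only on $\alpha$. For the standard benchmark, the same conclusion follows from expected fixed-state regret $Cn^\alpha$.*

*Proof.* For $\epsilon_j=2^{-j}$, take $n_j=\lceil\kappa(C/\epsilon_j)^{1/(1-\alpha)}\rceil$. The width is at most $2\epsilon_j^2(C/\epsilon_j)^{1/(1-\alpha)}$.

For $\alpha>1/2$ these bounds grow geometrically, so
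$$R(T)=O\big(\epsilon T+\epsilon(C/\epsilon)^{1/(1-\alpha)}E\big).$$
Round $C(E/T)^{1-\alpha}$ up to a power of two to obtain $\epsilon$.

For $\alpha=1/2$ we have $K\le2C^2\log_2(1/\epsilon)$, and we round up $C\sqrt{E\ln T/T}$ instead. In either case the claimed bound is trivial if $\epsilon>1/2$. The last statement follows from Markov's inequality with $\kappa=3$. □

We next return to the assumption of Abernethy et al. A *fixed-state optimizer* makes at most $q(\epsilon)$ queries, each answered within $\epsilon$ of the true payoff, and outputs an action with payoff at least $v-\epsilon$. We take $q\ge1$ to be nonincreasing in $\epsilon$.

**Corollary 2.** *Given a fixed-state optimizer for every state, and any $\epsilon=2^{-J}$, Algorithm 1 achieves*
$$R(T)=O\big(\epsilon T+q(\epsilon/2)\,\mathrm{err}(T)/\epsilon^2\big).$$
*It runs in polynomial time if the optimizer and the predictor do.*

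The proof is in the Appendix. Thus the KWIK learner in Theorem 1 of Abernethy et al. can be replaced by any no-regret predictor.

Their Theorem 2 appears to say the opposite. However, the optimizer in its proof decodes a cryptographic preimage from the low-order bits of one payoff, so it needs exponentially accurate answers. Corollary 2 rules out such a separation whenever the optimizer runs in time polynomial in $1/\epsilon$ and the problem size, and $\mathrm{err}(T)$ is at most $T^{1-\Omega(1)}$ times a polynomial in the problem size.

The guarantee also holds with high probability, as we prove in the Appendix.

**Corollary 3.** *Under the assumptions of Theorem 1, put $\epsilon'=14\epsilon$ and $\gamma=264K/\epsilon$. With probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}\big(v^t-g^t(a^t)\big)\le\epsilon'T+\gamma\Big(\sum_{t\le T}\big(\hat g^t(a^t)-g^t(a^t)\big)^2+\ln\tfrac1\delta\Big).\tag{6}$$

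**Example Revisited: Linear Actions.** Phased elimination at high confidence has $C=O(\sqrt d)$. Corollary 1 gives regret $O(\sqrt{dTE\ln T})$, with no dependence on $|\mathcal A|$. This matches the specialized bound up to the logarithm.

The same step applies to other structures. For Lipschitz concave payoffs on a $d$-dimensional ball, polynomial-time algorithms have regret $\mathrm{poly}(d,\log n)\sqrt n$ with high probability (Agarwal et al., 2011; Fokkema et al., 2024). They therefore give large-scale regret $\mathrm{poly}(d,\log T)\sqrt{TE}$ in polynomial time.

### 4.1. No Better General Reduction

Theorem 1 pays for the *sum* of the widths over all accuracies. This cannot be avoided by any algorithm whose guarantee depends only on the prediction error incurred, even with unlimited computation.

**Theorem 2.** *Let $1\le k_1\le k_2\le\cdots$ be integers, and put $S_J=k_1+\dots+k_J$ and $S_0=0$. There is a class $\mathcal G$, with the standard benchmark, such that:*

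- *For every $J\ge1$, some fixed-state algorithm of accuracy $2^{-J}$ and width $O(k_J)$ succeeds on all of $\mathcal G$. Run for any $n$ steps, it has expected regret $O(2^Jk_J+2^{-J}n)$.*
- *For all $T,E\ge1$ and every large-scale algorithm, there are predictions and an adaptive choice of $g^t\in\mathcal G$ with $\mathrm{err}(T)\le E$ and*
$$R(T)\ge\frac1{64}\min_{J\ge0}\big(2^{-J}T+2^JS_JE\big).$$

This matches Theorem 1 up to a constant factor for every nondecreasing sequence of widths. If $k_j=k$ for all $j$, the fixed-state regret is $O(\sqrt{kn})$, while the lower bound is $\Omega\big(\sqrt{kTE\ln(T/(kE))}\big)$ for $T\ge2kE$.

Theorem 2 concerns the worst class with given widths. The next result applies class by class.

**Theorem 3.** *Let $\mathcal G$ be a class of pairs $(g,v)$, and let $\gamma\ge1/\epsilon'$. Suppose that:*

- *For every $\delta$, some large-scale algorithm satisfies (6) for all predictors and all sequences from $\mathcal G$.*
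- *For each fixed member of $\mathcal G$ under Gaussian noise, some regression algorithm, which is not told the member, has total squared error $O(d\ln n+\ln(1/\delta))$ on any $n$ adaptively chosen actions, with probability $1-\delta$.*

*Then a fixed-state algorithm of accuracy $2\epsilon'$, width $O(\gamma\epsilon')$ and horizon $\tilde O(d\gamma/\epsilon')$ succeeds on all of $\mathcal G$. It is efficient if the two given algorithms are.*

Both proofs are in the Appendix. To interpret Theorem 3, suppose that an efficient algorithm tailored to such a class achieves (6) with $\gamma=\Gamma(\epsilon')^{-1-\beta}$ for all $\epsilon'$. Theorem 3 gives fixed-state algorithms of width $O(\Gamma2^{j\beta})$ at accuracy $2^{-j}$. From these, Corollary 3 recovers the original trade-off, up to a constant factor if $\beta>0$ and a logarithmic factor if $\beta=0$. For such classes and rates, the large-scale problem given a predictor is computationally equivalent to the fixed-state problem at high confidence.

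## 5. A Model with General Feedback

So far an action has revealed only its payoff. In semi-bandits, partial monitoring and reinforcement learning, it also reveals other information on which exploration depends.

**Setting.** An *environment* $M$ assigns to each action a law $M(a)$ for a payoff in $[0,1]$ together with an observation. We write $g(a)$ for the mean payoff and $c(a)=1-g(a)$ for the mean loss. Nature chooses $(x^t,M^t,v^t)$ on each round. Fixed-state algorithms receive samples from $M(a_i)$. Definitions 3 and 4 are otherwise unchanged, except that we now require $\kappa=3$.

The predictor supplies $\hat g$, with $\hat c=1-\hat g$, and a *simulator* that samples from a law $\hat M(a)$. Writing $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, we redefine
$$D(a)=16H^2\big(\hat M(a),M(a)\big)+4\big(\sqrt{\hat c(a)}-\sqrt{c(a)}\big)^2,\qquad\mathrm{err}(T)=\mathbb E\sum_{t\le T}D^t(a^t).$$
If $\hat g$ is the simulator's mean payoff, the second term is at most $8H^2$ by the triangle inequality in $L^2$. The error is then the usual Hellinger estimation error (Foster et al., 2021), up to a constant. Algorithm 1 changes only in step 1, where the simulator answers the runs.

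**Theorem 4.** *In this model, suppose that on every round a portfolio of depth $J$ and width at most $K$ covers $(M^t,v^t)$. Then, with $\epsilon=2^{-J}$,*
$$R(T)\le7\epsilon T+\frac{33K}\epsilon\,\mathrm{err}(T).$$

*Proof.* The proof of Theorem 1 uses only Lemma 1 and the inequality $(\hat g-g)^2\le D$. The inequality still holds, so it remains to reprove the lemma.

Consider two runs of the same algorithm under different rules for answering. Suppose that, along every history, the $H^2$ distances between the two answer laws sum to at most $h\le1$. Then the affinity $1-H^2$ of the two transcripts is at least $1-h$. This follows by induction on the number of steps. Conditionally on a first action with distance $h_1$, the affinity is at least $(1-h_1)(1-(h-h_1))\ge1-h$.

Apply this to the true law $P$ and the hybrid law $Q$ of Lemma 1. Since $b_\ell\le3/2$, we may take $h=3/32$. For every event $B$, we have $(\sqrt{Q(B)}-\sqrt{P(B)})^2\le2H^2(P,Q)$. Hence
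$$q\le\big(e^{-3/2}+\sqrt{3/16}\big)^2<1/2.\qquad\square$$

**Example: Linear MDPs.** Let each state determine a horizon-$h$ linear MDP with known $d$-dimensional features and finitely many moves. Its unknown parameters may depend arbitrarily on the state. An action is a policy, the observation is its trajectory, and the payoff is the total reward divided by $h$. In these units, the polynomial-time algorithm of Jin et al. (2020) has regret $\tilde O(\sqrt{d^3h^2n})$ with high probability. If $\mathrm{err}(T)\le E$, Theorem 4 gives regret $\tilde O(\sqrt{d^3h^2TE})$ against adversarial states. The simulator need not be a linear MDP, or even Markovian.

**Small Losses.** Some fixed-state algorithms do better when the benchmark loss $1-v$ is small. Say that an algorithm with $n\ge\epsilon^{-2}$ *succeeds with small loss* if, with probability at least $1-e^{-3}$, it satisfies (1) with right side $\epsilon(\sqrt{1-v}+\epsilon)n$. For the standard benchmark, expected regret $O(\sqrt{kn(1-v)}+k)$ gives this property with width $O(k)$.

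**Theorem 5.** *Let $T\ge2$. Suppose that on every round a portfolio of depth $\lceil\log_2T\rceil$ and width at most $K$ covers $(M^t,v^t)$ with small loss. Suppose also that $\mathrm{err}(T)\le E$ and $\mathbb E\sum_t(1-v^t)\le L$, for known $E,L\ge1$. Then a variant of Algorithm 1, using the same simulations, achieves*
$$R(T)=O\big(\sqrt{KLE}+KE\big).$$

The proof is in the Appendix. With $k$ actions, the portfolio can consist of the $k$ algorithms that always play one action, at each accuracy. This recovers the bound of Foster & Krishnamurthy (2021) up to a logarithmic factor. The theorem applies in the same way to any action structure with a small-loss fixed-state algorithm.

## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

Abernethy, J., Amin, K., Draief, M., and Kearns, M. Large-scale bandit problems and KWIK learning. In *ICML*, 2013.

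Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M., and Rakhlin, A. Stochastic convex optimization with bandit feedback. In *NIPS*, 2011.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

Foster, D. J. and Krishnamurthy, A. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. In *COLT*, 2023.

Hanna, O. A., Yang, L. F., and Fragouli, C. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. In *COLT*, 2023.

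Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Levy, O., Cohen, A., Cassel, A., and Mansour, Y. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. In *ICML*, 2023.

Li, L., Littman, M. L., Walsh, T. J., and Strehl, A. L. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 82(3):399–443, 2011.

Qin, H. and Zhang, C. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

Vovk, V. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

Yin, M., Qin, H., and Zhang, C. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.

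Zhu, Y. and Mineiro, P. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. In *ICML*, 2022.

Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. Contextual bandits with large action spaces: Made practical. In *ICML*, 2022.

## A. Appendix

### A.1. Proof of Corollary 2

Fix an accuracy $\epsilon_j=2^{-j}$ with $j\le J$. Put
$$q=q(\epsilon_j/2),\qquad\kappa=3+\ln(2q),\qquad s=\lceil16\kappa/\epsilon_j^2\rceil,\qquad n=\lceil2qs/\epsilon_j\rceil.$$
Run the optimizer at tolerance $\epsilon_j/2$, answering each query by the mean of $s$ plays. Then play its output until step $n$.

Some answer is off by more than $\epsilon_j/2$ with probability at most $2qe^{-s\epsilon_j^2/8}\le e^{-\kappa}$. Otherwise every sum in (1) is at most $qs+n\epsilon_j/2\le\epsilon_jn$. The algorithm therefore succeeds, and its width is $O(q/\epsilon_j)$. Summing over $j$ gives $K=O(q(\epsilon/2)/\epsilon)$, and Theorem 1 applies. □

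### A.2. Proof of Corollary 3

Put $\gamma_0=33K/\epsilon$ and $\lambda=1/(8\gamma_0)$. Let $D_t\in[0,1]$ be the squared error on round $t$, and let $Y_t=v^t-g^t(a^t)-2\gamma_0D_t$. Condition on everything that precedes the simulations of round $t$. By (2),
$$\mathbb EY_t\le7\epsilon-\gamma_0\mathbb ED_t,\qquad\text{and also}\qquad\mathbb EY_t^2\le2+8\gamma_0^2\,\mathbb ED_t.$$
We have $\lambda Y_t\le1$, and $e^y\le1+y+y^2$ for $y\le1$. The terms in $\mathbb ED_t$ cancel, leaving
$$\mathbb Ee^{\lambda Y_t}\le1+7\lambda\epsilon+2\lambda^2\le e^{14\lambda\epsilon}.$$
So $\exp\big(\lambda\sum_{t\le T}(Y_t-14\epsilon)\big)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. This implies (6). □

### A.3. Proof of Theorem 2

**The class.** Write $\epsilon_j=2^{-j}$. There is a safe action $0$, and at each level $j\ge1$ there are $k_j$ actions $(j,i)$. Let
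$$g_0(0)=\tfrac12,\qquad g_0(j,i)=\tfrac12-\epsilon_j/4.$$
Let $g_{j,i}$ agree with $g_0$, except that action $(j,i)$ is *raised* to $\frac12+\epsilon_j/4$. The class $\mathcal G$ consists of $g_0$ and all the $g_{j,i}$.

**The fixed-state algorithm.** Visit the actions of levels $1,\dots,J$ in order of level. Keep playing an action of level $j$ until the sum of its payoffs, each reduced by $1/2$, falls below $-h_j$, where $h_j=8(J-j+1)/\epsilon_j$. If all these actions are abandoned, play action $0$.

For an unraised action, the sum is a Gaussian random walk with drift $-\mu$, where $\mu=\epsilon_j/4$. It survives $m\ge2h_j/\mu$ steps with probability at most $e^{-m\mu^2/8}$. Its expected duration is therefore $O((J-j+1)/\epsilon_j^2)$. Charge $\epsilon_j/2$ for each play of an unraised action at level $j$, and let $U$ be the total charge. Then
$$\mathbb EU=O\Big(\sum_{j\le J}k_j(J-j+1)2^j\Big)=O(2^Jk_J).$$

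A raised action at level $j\le J$ is ever abandoned with probability at most $e^{-2\mu h_j}=e^{-4(J-j+1)}$, by Ville's inequality. If this happens, the regret is at most $U+n\epsilon_j/4$. In all other cases it is at most $U+n\epsilon_J/8$. The expected regret is thus $O(2^Jk_J+\epsilon_Jn)$.

By Markov's inequality, the regret is also at most $e^4\mathbb EU+n\epsilon_J/8$ with probability at least $1-2e^{-4}\ge1-e^{-3}$. Taking $n$ to be a sufficiently large constant times $k_J/\epsilon_J^2$ gives success with width $O(k_J)$.

**The lower bound.** Let $J\ge1$ be least with $2^JS_JE\ge2^{-J}T$, and write $\epsilon=\epsilon_J$ and $S=S_J$. The states carry no information, and the prediction is always $g_0$.

On round $t$, let $p$ be the conditional law of the algorithm's action given the past. Let $r_t$ and $e_t$ denote the conditional expected regret and squared error. Nature chooses $g^t$ as follows.

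- If $\sum_{j\le J}\sum_ip(j,i)\epsilon_j\ge\epsilon/4$, it chooses $g_0$. Then $r_t\ge\epsilon/16$ and $e_t=0$.
- Otherwise one of these $S$ actions has $p(j,i)\epsilon_j<\epsilon/(4S)$, and in particular $p(j,i)\le1/4$. Nature chooses $g_{j,i}$. Then $r_t\ge3\epsilon_j/16$ and $e_t=p(j,i)\epsilon_j^2/4\le\epsilon\epsilon_j/(16S)$.

In both cases,
$$r_t\ge\epsilon/16,\qquad r_t\ge3Se_t/\epsilon,\qquad e_t\le1/64.$$
Nature follows this rule until $\sum_te_t\ge E/2$, and chooses $g_0$ afterwards. So $\mathrm{err}(T)\le E$, and along every history,
$$\sum_tr_t\ge\min\Big\{\frac{\epsilon T}{16},\ \frac{3SE}{2\epsilon}\Big\}=\frac{\epsilon T}{16}.$$
By the minimality of $J$, the expression minimized in the theorem is at most $4\epsilon T$ at index $J-1$. This proves the bound. □

### A.4. Proof of Theorem 3

Write the regression bound as $C_0(d\ln n+\ln(1/\delta))$. Put $n=\lceil(3C_0+2)\gamma\kappa/\epsilon'\rceil$, where $\kappa\ge3$ is chosen so that $\kappa\ge d\ln n$. This is possible with $\kappa=\tilde O(d)$.

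Run the large-scale algorithm for $n$ rounds on one state, using the regression algorithm as its predictor. Take $\delta=e^{-\kappa}/2$, so that $\ln(1/\delta)\le2\kappa$. With probability at least $1-e^{-\kappa}$, both guarantees hold. The squared error is then at most $3C_0\kappa$. By (6), every sum in (1) is at most
$$\epsilon'n+(3C_0+2)\gamma\kappa\le2\epsilon'n.$$
The width is $\max\{1,4n\epsilon'^2/\kappa\}=O(\gamma\epsilon')$. □

### A.5. Proof of Theorem 5

**The algorithm.** Let $J=\lceil\log_2T\rceil$ and $\eta=\min\{1/102,\sqrt{KE/L}\}$. Perform steps 1 and 2 of Algorithm 1, and put $s=\sqrt{\hat c(\hat a)}$. Keep only the members with $\eta s\le\epsilon_\ell\le s$. Cut their runs at the threshold $8s\epsilon_\ell n_\ell$, and give each retained step probability
$$w_\ell=\frac{\eta sK_\ell}{KN\epsilon_\ell n_\ell}.$$
These probabilities sum to at most 1, and $\hat a$ receives the rest.

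Since $s\epsilon_\ell n_\ell\ge\epsilon_\ell^2n_\ell\ge1$, the gaps along a retained prefix sum to at most $9s\epsilon_\ell n_\ell$. Hence $\mathbb E_p\Delta\le9\eta s^2$.

**The missed payoff.** Define misleading runs by (3), with the small-loss allowance in place of $\epsilon_\ell n_\ell$. The proof of Theorem 4 still bounds their probability by $1/2$. The event $G$ therefore has probability at least $1-1/T$. Fix an outcome in $G$.

Let $u=v-\hat g(\hat a)=s^2-(1-v)$, and suppose $u>16s\max\{\eta s,2^{-J}\}$. Take the selected member with $8s\epsilon_\ell\le u<16s\epsilon_\ell$. It exists and was kept, because $\max\{\eta s,2^{-J}\}<\epsilon_\ell\le s/8$. As in (5), each of its retained prefixes satisfies
$$\sum_i\big(v-\hat g(a_i)\big)\ge8s\epsilon_\ell n_\ell.$$
Each also satisfies
$$\sum_i\hat c(a_i)\le n_\ell s^2+9s\epsilon_\ell n_\ell\le\tfrac{17}8n_\ell s^2.$$
If $\sum_iD(a_i)\le b_\ell$, then $\hat c-c\le2\sqrt{\hat cD}$ and Cauchy–Schwarz give $\sum_i(\hat c(a_i)-c(a_i))\le3s\epsilon_\ell n_\ell$. The true regret of the prefix is then at least $5s\epsilon_\ell n_\ell$. This exceeds the allowance, since $\sqrt{1-v}\le s$ and $\epsilon_\ell\le s$. So the run is misleading.

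It follows that $\mathbb E_pD\ge Nw_\ell b_\ell/4=\eta s\epsilon_\ell/(8K)$. In all cases, therefore,
$$u\le16\eta s^2+\frac{16}T+\frac{128K}\eta\,\mathbb E_pD.$$

**Conclusion.** We have $c-\hat c\le2\sqrt{cD}\le\eta c+D/\eta$ and $s^2\le\mathbb E_p\hat c\le2\mathbb E_pc+2\mathbb E_pD$. Substituting these bounds in (4) gives
$$v-\mathbb E_pg\le51\eta\,\mathbb E_pc+\frac{179K}\eta\,\mathbb E_pD+\frac{16}T.$$
Take expectations, add $1/T$ per round for $G^c$, and sum over rounds:
$$R(T)\le51\eta\big(R(T)+L\big)+\frac{179KE}\eta+17.$$
Since $51\eta\le1/2$, we obtain $R(T)\le102\eta L+358KE/\eta+34$. The choice of $\eta$ completes the proof. □
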